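# On the Optimal Tracking Radius of Open Federated Learning Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated learning systems whose clients leave at random and are succeeded by newcomers with arbitrary smooth, strongly convex objectives. We determine, up to absolute constants, how close the learned model can stay to the moving optimum. Let $\kappa$ be the condition number. With exact gradients and one replacement per round on average, a system of $N$ clients can improve on a constant model by an unbounded factor exactly when $N\gg\kappa^{3/4}$. If an adversary chooses who leaves, the threshold becomes $\kappa^{3/2}$. At a fixed departure probability, systems with about $\sqrt\kappa$ clients are the most fragile. The optimal radius is attained by an accelerated method that makes newcomers wait. The matching lower bounds hold for all randomized algorithms, with any number of local steps and messages of any size.

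## I. Introduction

In federated learning (FL) [1], a server and many clients fit a common model while the data stay with the clients. In deployed systems the set of clients keeps changing, so the best model for the present clients is a moving target. Sun, Fernando, Chen and Shahrampour [2] called such systems *open* and proposed to study their stability in place of convergence. For clients with condition number $\kappa=L/\mu$, minimizers in a ball of radius $r$ and gradient variance $\sigma^2$, they obtained a stability radius of order $\sqrt\kappa\,(r+\sigma/L)$ for local SGD.

This radius is measured from the origin, and it does not show that the system learns. The global optimum always lies within $O(\sqrt\kappa\,r)$ of the origin, so the constant model $0$ has the same guarantee of accuracy. The radius also ignores the number of clients and the rate at which they change. We ask for the smallest radius *around the current optimum* that any algorithm can maintain.

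The paper makes three contributions.

- **[Movement of the optimum]** We prove an amortized bound on how fast the optimum moves when departures are random and arrivals are arbitrary.
- **[Optimal radius]** We determine the minimax tracking radius in terms of $\kappa$, $r$, $\sigma$, the number of clients, the departure probability and the number of local steps. With exact gradients the result covers every departure probability. With noise, the lower bound assumes at least one expected replacement per $\sqrt\kappa$ rounds.
- **[Random versus adversarial departures]** We also determine the radius when an adversary chooses who leaves. It can be larger by a factor of order $\sqrt\kappa$.

### A. Related Work

**Open systems.** Hendrickx and Rabbat [3] proved that decentralized gradient descent is stable under changes of agents. They also showed that one replacement moves the optimum by $O(r\sqrt\kappa\min\{1,\kappa/N\})$. Guarantees for particular algorithms are known for coordinate descent under random replacements [4], dual averaging [5] and ADMM [6]. Algorithm-independent limits are known for average consensus [7]. We know of no earlier matching bounds for the setting of [2].

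**Time-varying optimization.** Madden, Becker and Dall'Anese [8] showed that tracking a minimizer of bounded speed costs a lag of order $\sqrt\kappa$. Their matching method keeps querying an old objective, which is impossible once its clients have left. Restarts that balance drift against noise appear in [9], and the effect of drift on momentum is studied in [10]. We use the observation of Metelev et al. [11] that acceleration tolerates a pointwise decreasing objective, together with standard analyses of inexact acceleration [12], [13].

**Oracle lower bounds.** We borrow three devices from the study of static problems: a chain split between two kinds of clients [14], random embeddings of locally flat functions [15], [16], and noise that reveals a coordinate only rarely [17]. The arrival patterns that drive these devices are new.

## II. Problem Formulation

**Notation:** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm and $\mathbf B(0,r)$ for a closed ball. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

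### A. Federated Learning Setup

There are $N\ge2$ slots. In round $t=0,1,\dots$, slot $i$ holds a client with objective $f_{i,t}:\mathbb R^d\to\mathbb R$, or it is empty and $f_{i,t}=0$. At least $N/2$ slots are always occupied. Let
$$F_t=\frac1N\sum_{i=1}^N f_{i,t},\qquad x_t^\star=\arg\min F_t,\qquad F_t^\star=F_t(x_t^\star).$$

### B. Open Federated Learning Architecture

After round $t$, the *environment* names a candidate $\tilde f_{i,t}$, possibly $0$, for every slot. It may use past departures and its own randomness. Fresh independent Bernoulli($p$) variables $\xi_{i,t}$ are then drawn, where $0<p\le1$. If $\xi_{i,t}=1$, slot $i$ is *refreshed*: its occupant leaves and $f_{i,t+1}=\tilde f_{i,t}$. The other slots do not change.

### C. Optimization Methods

In each round, the server sends arbitrary messages to the present clients. Each client makes up to $H\ge1$ adaptive queries to a stochastic gradient oracle for its own objective and sends an arbitrary reply. The server then publishes a model $x_t$. Algorithms may be randomized. They know all parameters, and they know which clients are present and since when. Local SGD and local Adam are examples.

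### D. Tracking in Open FL Systems

**Definition 1.** The *tracking radius* $R(\mathcal A)$ of an algorithm $\mathcal A$ is given by
$$R(\mathcal A)^2=\limsup_{K\to\infty}\ \sup\ \frac1K\sum_{t<K}\mathbb E\|x_t-x_t^\star\|^2 .$$
The supremum is over all dimensions, environments and oracles that satisfy the assumptions below. The *optimal radius* is $R_\star=\inf_{\mathcal A}R(\mathcal A)$.

### E. Technical Assumptions

We use the assumptions on objectives and gradients that [2] uses for local SGD, and take $\kappa=L/\mu\ge16$.

**Assumption 1.** Every client objective is $\mu$-strongly convex and $L$-smooth. Its minimum value is $0$, and its minimizer lies in $\mathbf B(0,r)$.

**Assumption 2.** Given the past, every oracle answer is unbiased and has variance at most $\sigma^2$.

---

**Algorithm 1: Accelerated FL with Delayed Admission**

1. **Initialize:** Choose an integer $M\ge12\sqrt\kappa$. Set $w_0=0$, $a_k=\frac{32(k+1)}{\mu M(M+1)}$ and $A_k=\sum_{l<k}a_l$.
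2. **For** each epoch $j=0,1,\dots$:
   - Declare eligible the clients present in round $jM$. Later arrivals wait for the next epoch. Set $u_0=z_0=w_j$.
   - **For** $k=0,\dots,M-1$, in round $jM+k$:
     - Broadcast $y_k=(A_ku_k+a_kz_k)/A_{k+1}$.
     - Each eligible client still present returns the mean of $H$ stochastic gradients at $y_k$. Let $g_k$ be the sum of the replies divided by $N$.
     - Set $z_{k+1}=z_k-a_kg_k$ and $u_{k+1}=(A_ku_k+a_kz_{k+1})/A_{k+1}$. Publish $w_j$.
   - Let $w_{j+1}$ be the projection of $u_M$ onto $\mathbf B(0,\sqrt{2\kappa}\,r)$.

---

## III. Main Results

The results are expressed through
$$\nu=\min\Big\{N,\frac\kappa N\Big\},\qquad \Gamma(s)=\kappa\min\big\{1,\ s\,(\nu+\min\{1,\kappa s\})\big\},\qquad Q=\frac{\sigma^2}{\mu^2NH}.$$
The function $\Gamma$ is continuous and nondecreasing, and $\Gamma(\lambda s)\le\lambda^2\Gamma(s)$ for $\lambda\ge1$.

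In all proofs we rescale so that $L=r=1$ and $\mu=1/\kappa$. Every objective then satisfies $\|\nabla f\|^2\le2f$. Since $F_t$ is $\mu/2$-strongly convex and $F_t(0)\le1/2$,
$$0\le F_t^\star\le\tfrac12,\qquad \|x_t^\star\|^2\le2\kappa. \tag{1}$$

### A. System-wide Movement of the Optimum

Newcomers can move the optimum only by raising the optimal value. That value is bounded, and random departures lower it slowly in expectation. This limits the total movement.

**Proposition 1.** Let $\tau\ge1$ be an integer with $p\tau\le1/8$. For every environment there are numbers $\theta_t\ge0$ such that
$$\mathbb E\|x_{t'}^\star-x_t^\star\|^2\le\theta_t+\dots+\theta_{t'-1}\qquad\text{whenever }0<t'-t\le\tau,$$
$$\frac1K\sum_{t<K}\theta_t\le Cr^2\kappa p\,\big(\nu+\min\{1,\kappa p\tau\}\big)\qquad\text{for all }K\ge1/p .$$

*Proof.* Write $\Delta=\|x_{t'}^\star-x_t^\star\|$ and $s=p(t'-t)$. We give three choices of $\theta_t$.

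(i) By (1), $\Delta^2\le8\kappa$. Also $\Delta=0$ unless some slot is refreshed. Hence $\theta_t=8\kappa pN$ is a valid choice.

(ii) Let $I$ be the set of slots refreshed between rounds $t$ and $t'$, and let $G=\frac1N\sum_{i\notin I}f_{i,t}$. Given the history up to round $t$, slots belong to $I$ independently with a probability $\pi\le s$. Since $\nabla F_t(x_t^\star)=0$,
$$\nabla G(x_t^\star)=\frac1N\sum_i(\pi-\mathbf 1_{i\in I})\nabla f_{i,t}(x_t^\star).$$
We have $\sum_i\|\nabla f_{i,t}(x_t^\star)\|^2\le2NF_t^\star\le N$. Independence and Chebyshev's inequality therefore give
$$\mathbb E\|\nabla G(x_t^\star)\|^2\le\frac sN,\qquad \mathbb P(|I|>N/4)\le\frac{64s}{N}. \tag{2}$$

If $|I|\le N/4$, then $G$ is $\mu/4$-strongly convex. Since $F_{t'}\ge G$,
$$F_{t'}^\star\ge G(x_{t'}^\star)\ge G(x_t^\star)-4\kappa\|\nabla G(x_t^\star)\|^2+\frac{\mu}{16}\Delta^2 .$$
If $|I|>N/4$, the right side is at most $1$ by (1), while $F_{t'}^\star\ge0$. Also $\mathbb EG(x_t^\star)\ge\mathbb EF_t^\star-s/2$. Taking expectations and using $\kappa\ge16$ gives
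$$\frac\mu{16}\mathbb E\Delta^2\le\mathbb EF_{t'}^\star-\mathbb EF_t^\star+8s\Big(1+\frac\kappa N\Big).$$
We may therefore take
$$\theta_t=16\kappa\big[\mathbb EF_{t+1}^\star-\mathbb EF_t^\star+8p(1+\kappa/N)\big].$$
This is nonnegative by the case $t'=t+1$. The sum telescopes, so the average is at most $C\kappa p(1+\kappa/N)$.

(iii) Suppose $\kappa(p+1/N)\le1/8$. Put
$$w_{i,t}=\|\nabla\tilde f_{i,t}(x_t^\star)-\nabla f_{i,t}(x_t^\star)\|,\qquad W_t=\frac1N\sum_iw_{i,t}^2,\qquad Y_t=\frac1N\sum_i\xi_{i,t}w_{i,t}.$$
Then $\|\nabla F_{t+1}(x_t^\star)\|\le Y_t$. Strong convexity gives
$$\|x_{t+1}^\star-x_t^\star\|\le2\kappa Y_t,\qquad F_{t+1}^\star\ge F_{t+1}(x_t^\star)-\kappa Y_t^2 .$$
Given the history and the candidates, $Y_t$ has mean at most $p\sqrt{W_t}$ and variance at most $pW_t/N$. Moreover $W_t\le\frac4N\sum_i\tilde f_{i,t}(x_t^\star)+2$. Hence
$$\mathbb EF_{t+1}^\star-\mathbb EF_t^\star\ge p\Big(\frac{\mathbb EW_t}4-1\Big)-\kappa p\Big(p+\frac1N\Big)\mathbb EW_t\ge p\Big(\frac{\mathbb EW_t}8-1\Big).$$
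By telescoping, the average of $\mathbb EW_t$ is at most $12$.

Now split $Y_t+\dots+Y_{t'-1}$ into its conditional means and a martingale. This shows that $\theta_t=8\kappa^2p(p\tau+1/N)\mathbb EW_t$ is valid. Its average is at most $C\kappa p(\kappa p\tau+\kappa/N)$.

Use (i) if $N\le\sqrt\kappa$. Otherwise use (iii) when it applies and $\kappa p\tau\le1$. In the remaining cases $\kappa/N+\min\{1,\kappa p\tau\}\ge1/8$, so (ii) suffices. ∎

### B. Optimal Radius - Random Departures

The main result follows. Its proof is in Section V.

**Theorem 2.** Let Assumptions 1 and 2 hold.

(a) For every $\tau\ge\sqrt\kappa$, Algorithm 1 with $M=\lceil12\tau\rceil$ satisfies $R^2\le C\big(r^2\Gamma(p\tau)+Q/\tau\big)$.

(b) If $\sigma=0$ or $pN\sqrt\kappa\ge1$, then
$$R_\star^2\asymp\inf_{\tau\ge\sqrt\kappa}\Big\{r^2\,\Gamma(p\tau)+\frac{\sigma^2}{\mu^2NH\tau}\Big\}.$$

With exact gradients, $R_\star^2\asymp r^2\Gamma(p\sqrt\kappa)$ for every $H$. Thus local steps improve the worst-case order only by averaging out noise.

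In the exact case, the radius reaches the trivial order $\sqrt\kappa\,r$ at
$$p\asymp\frac1{\sqrt\kappa\,\max\{1,\nu\}}.$$
This threshold is not monotone in $N$. It has order $\kappa^{-1/2}$ for two clients and for $N\ge\kappa$, but order $\kappa^{-1}$ at $N\approx\sqrt\kappa$. The reason is that up to about $\nu$ clients can jointly hold constraints that are incompatible only when all of them are present. Replacing any one of them can then redirect the tension of the whole group.

### C. Optimal Radius - Adversarial Departures

**Theorem 3.** Let $\sigma=0$ and $pN\ge1$. Suppose that after each round the environment itself chooses at most $pN$ slots to refresh. Then, for every $H$,
$$R_\star\asymp r\min\{\sqrt\kappa,\ \kappa^2p\}.$$
Algorithm 1 with $M=\lceil12\sqrt\kappa\rceil$ attains this order.

The table gives the order of $R_\star/r$ for exact gradients and $p=1/N$.

| Number of slots | Random departures | Adversarial departures |
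|---|---|---|
| $N\le\kappa^{3/4}$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| $\kappa^{3/4}\le N\le\kappa$ | $\kappa^{5/4}/N$ | $\sqrt\kappa$ |
| $\kappa\le N\le\kappa^{3/2}$ | $\kappa^{3/4}/\sqrt N$ | $\sqrt\kappa$ |
| $N\ge\kappa^{3/2}$ | $\kappa^{3/2}/N$ | $\kappa^2/N$ |

## IV. Conclusions

We determined how closely an open FL system can follow its optimum, and showed that delaying the admission of newcomers attains this limit. The lower bounds use a dimension that grows with the horizon, and we did not optimize constants. The noisy lower bound uses an oracle whose noise changes with the round, as Assumption 2 allows. Two cases remain open: noisy gradients with fewer than one replacement per $\sqrt\kappa$ rounds, and the sharp radius when newcomers are drawn from one fixed distribution.

## V. Omitted Proofs

### A. Proof of Theorem 2(a)

Fix an epoch $j$ and write $x^\star=x_{jM}^\star$. Let $G_k$ be $1/N$ times the sum of the objectives of the eligible clients still present in round $jM+k$. Put
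$$\Xi=\sum_{k<M}a_k\|\nabla G_k(x^\star)\|.$$

**Lemma 4.** Condition on the history at the start of the epoch and on the departures within it. If at most $N/4$ slots are refreshed within the epoch, then
$$\mathbb E\|w_{j+1}-x^\star\|^2\le\tfrac12\|w_j-x^\star\|^2+2\Xi^2+512\,Q/M .$$

*Proof.* The weights satisfy
$$A_M=16\kappa,\qquad a_k^2\le A_{k+1}/2,\qquad \sum_{k<M}a_k^2\le512\kappa^2/M.$$
Let $e_k=\nabla G_k(x^\star)$ and
$$B_k(x)=G_k(x)-G_k(x^\star)-\langle e_k,x-x^\star\rangle .$$
This function is convex and $1$-smooth, and it vanishes at $x^\star$. Each surviving client contributes a nonnegative term to it, so $0\le B_k\le B_{k-1}$.

Smoothness and convexity at $y_k$ give
$$A_{k+1}B_k(u_{k+1})\le A_kB_k(u_k)+a_k\langle\nabla B_k(y_k),z_{k+1}-x^\star\rangle+\tfrac14\|z_{k+1}-z_k\|^2 .$$
Write $g_k=\nabla B_k(y_k)+e_k+\zeta_k$. Future departures are independent of the past, so $\zeta_k$ remains conditionally centered, with variance at most $\sigma^2/(NH)$. We have
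$$a_k\langle g_k,z_{k+1}-x^\star\rangle=\tfrac12\|z_k-x^\star\|^2-\tfrac12\|z_{k+1}-x^\star\|^2-\tfrac12\|z_{k+1}-z_k\|^2,$$
$$-a_k\langle\zeta_k,z_{k+1}-x^\star\rangle\le-a_k\langle\zeta_k,z_k-x^\star\rangle+a_k^2\|\zeta_k\|^2+\tfrac14\|z_{k+1}-z_k\|^2 .$$

Let $Z^2=\max_{k\le M}\mathbb E\|z_k-x^\star\|^2$ and $S^2=\|w_j-x^\star\|^2+1024\,Q/M$. Summing these inequalities and using $B_k\le B_{k-1}$ gives, for $1\le k\le M$,
$$2A_k\,\mathbb EB_{k-1}(u_k)+\mathbb E\|z_k-x^\star\|^2\le S^2+2\Xi Z .$$
Thus $Z\le S+2\Xi$, and so $2A_M\mathbb EB_{M-1}(u_M)\le2S^2+8\Xi^2$.

At least $N/4$ eligible clients survive. Hence $2A_MB_{M-1}(u_M)\ge4\|u_M-x^\star\|^2$. By (1), the final projection does not increase the distance to $x^\star$. ∎

We now prove the theorem. Put $s=pM$, so that $\Gamma(s)\le C\Gamma(p\tau)$. Squared errors never exceed $8\kappa$. This settles the claim if $s>1/8$ or $\Gamma(s)=\kappa$, so assume neither holds.

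By (2) and the Cauchy–Schwarz inequality, $\mathbb E\Xi^2\le A_M^2s/N$. Also $\Xi=0$ unless a slot is refreshed, which has probability at most $sN$. Hence
$$\mathbb E\min\{2\Xi^2,8\kappa\}\le C\kappa s\nu.$$
The hypothesis of Lemma 4 fails with probability at most $\min\{64s/N,sN\}\le Cs\nu$.

Let $D_j=\mathbb E\|w_j-x_{jM}^\star\|^2$. Take the numbers $\theta_t$ from Proposition 1 with lag $M$, and let $\Theta_j$ be their sum over epoch $j$. The inequality $(a+b)^2\le\frac32a^2+3b^2$ gives
$$D_{j+1}\le\tfrac34D_j+3\Theta_j+C\big(\Gamma(s)+Q/M\big). \tag{3}$$
Every round of epoch $j$ has mean squared error at most $2D_j+2\Theta_j$. By Proposition 1, the long-run average of $\Theta_j$ is at most $C\Gamma(s)$, uniformly over environments. Summing (3), with $D_0\le2\kappa$, completes the proof. ∎

### B. Proof of Theorem 2(b)

The upper bound follows from part (a). For the lower bound, fix a large horizon $K$. We first show how to hide coordinates from an algorithm. We then build arrivals that keep moving the optimum into hidden coordinates.

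**Step 1: Hiding coordinates.** A *template* is an environment on $\mathbb R^D$ with no empty slots. It uses finitely many functions, each of the form
$$f(v)=\mu\|v\|^2+\sum_l\phi_l(\ell_l(v)),$$
up to the additive constant that makes its minimum zero. Each $\ell_l$ is affine. Each $\phi_l(w)$ is either $w^2/16$ or a Huber function
$$\phi^h(w)=\begin{cases}\mu w^2,&|w|\le h,\\ \mu(2h|w|-h^2),&|w|>h.\end{cases}$$
The *support* of a term is the set of coordinates on which its form depends. For each $f$ we require:

- **(T1)** Its forms split into at most three families, each with pairwise disjoint supports, and $\|\nabla\ell_l\|^2\le2$ for all $l$.
- **(T2)** Its forms vanish at a common point of norm at most $3/4$.

Since $\phi_l''\le1/8$, (T1) bounds the curvature of $f$ by $2\mu+6/8\le7/8$. By (T2), its minimizer has norm at most $3/4$.

The oracle returns the gradient, with the contribution of each term $\phi_l(\ell_l)$ multiplied by a random weight. The weights have conditional mean one and do not depend on the query points. For exact gradients, all weights equal one.

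We call coordinate sets $J_{t-1}\subseteq J_{i,t}\subseteq J_t$ *confining* if every term with nonzero weight in an answer to slot $i$ in round $t$ satisfies one of the following:

- its support is contained in $J_{i,t}$;
- its form is linear, with no constant term, and its support is disjoint from $J_{i,t}$.

Here $J_{-1}=\emptyset$, and the sets may depend on the realized arrivals and weights. Let $v_t$ minimize the template's global objective in round $t$, and let $v_t^\perp$ be its part outside $J_t$.

For $U\in\mathbb R^{d\times D}$ with orthonormal columns, put $\rho(x)=\sqrt{1+\|x\|^2}$ and define the embedded function
$$f^U(x)=\mu\|x\|^2+\sum_l\phi_l\Big(\big(|\ell_l(U^\top x)|-\varepsilon\rho(x)\big)_+\Big).$$

**Lemma 5.** Fix a template with confining sets and an algorithm. For all small $\varepsilon>0$, there are $d$ and $U$ such that the embedded functions satisfy Assumption 1, up to additive constants, and
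$$\sum_{t<K}\mathbb E\|x_t-x_t^\star\|^2\ge\frac15\sum_{t<K}\mathbb E\|v_t^\perp\|^2 .$$

*Proof.* Each embedded term is continuously differentiable. We have $\|\nabla\rho\|\le1$, $\|\nabla^2\rho\|\le1/\rho$ and $|\ell_l(U^\top x)|=O(\rho(x))$. Along a line with unit direction $e$, the second derivative of the term therefore lies almost everywhere between
$$-O(\varepsilon)\quad\text{and}\quad\tfrac18\langle U\nabla\ell_l,e\rangle^2+O(\varepsilon),$$
uniformly in $d$ and $U$. So $f^U$ is $\mu$-strongly convex and $1$-smooth for small $\varepsilon$.

Every $f^U$, and every average of such functions, is invariant under reflection in the range of $U$. Its minimizer is therefore $Uv^\varepsilon$, where $v^\varepsilon$ does not depend on $U$ or $d$. As $\varepsilon\to0$, the point $v^\varepsilon$ tends to the corresponding minimizer in the template. Only finitely many functions and averages occur, so this convergence is uniform. In particular, Assumption 1 holds for small $\varepsilon$.

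Draw $U$ uniformly at random. Condition on the arrivals, the weights and the algorithm's random seed. Consider an *ideal run*, in which the answers to slot $i$ in round $t$ omit the terms supported outside $J_{i,t}$. By induction, that slot's queries in round $t$ depend only on the columns of $U$ indexed by $J_{i,t}$. Likewise, $x_t$ depends only on the columns indexed by $J_t$.

Take an omitted form $\ell(v)=\langle a,v\rangle$ and the corresponding query $x$. Given the columns in $J_{i,t}$, the vector $Ua$ is uniform on a sphere in a subspace of dimension at least $d-D$. Markov's inequality gives
$$\mathbb P\big(|\ell(U^\top x)|\ge\varepsilon\rho(x)\big)\le\frac{2}{\varepsilon^2(d-D)} .$$
There are at most $KNH$ queries and finitely many forms. For large $d$, with probability at least $3/4$, every omitted term vanishes near its query. On this event the real and ideal runs coincide.

In the ideal run, condition on the columns in $J_t$. The vector $U(v_t^\varepsilon)^\perp$ is then symmetrically distributed, while $x_t$ and the remaining part of $x_t^\star$ are fixed. Hence $\|x_t-x_t^\star\|\ge\|(v_t^\varepsilon)^\perp\|$ with probability at least $1/2$. In the real run, this holds with probability at least $1/4$.

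Sum over $t$, take $\varepsilon$ small, and fix a $U$ for which the error is at least its average. ∎

**Step 2: Moving the optimum.** Fix an integer $\tau\ge1$. Window $0$ is round $0$, and window $j\ge1$ consists of rounds $(j-1)\tau+1,\dots,j\tau$. A round is *late* if its position in its window is at least $\tau/2$.

Each window has its own coordinates, called *ports*. Each port $b$ is joined to private hidden coordinates by *connector* terms, which depend only on the slot that holds them. We specify them in Steps 3 and 4. All other terms are called *drivers*.

In the global objective, collect the connector terms of a port and the parts of $\mu\|v\|^2$ belonging to the port and its hidden coordinates. Minimizing over the hidden coordinates will leave a differentiable, even, convex function $\psi$ with
$$\mu b^2\le\psi(b)\le3\mu b^2. \tag{4}$$
A port of the current window is *live* if it occurs in a driver of a present client.

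**Lemma 6.** Let $s=\min\{p\tau,1/2\}$. There are drivers, disjoint groups of slots, and numbers $m,\beta>0$ with
$$m\beta^2\ge c\,\Gamma(p\tau),\qquad m\ge c\min\{1,Ns\},$$
for which the groups evolve independently and no driver involves a port of a future window. Moreover, in every late round:

1. the expected number of live ports is at most $m$;
2. the expected number of *good* groups is at least $cm$, where a good group has exactly one live port, whose value in $v_t$ is at least $\beta$.

*Proof.* If $p\tau>1/2$, the environment names the incumbent function as its own candidate, independently with a suitable probability. This lowers the effective refresh probability to $s/\tau$, and below we count only effective refreshes. Since $\Gamma(1/2)\ge\kappa/2$, we always have $\Gamma(s)\ge\Gamma(p\tau)/2$.

A slot refreshed for a round of window $j$ receives the drivers of *type* $j$. Initially all slots have type $0$. We use $\lfloor N/n\rfloor\ge N/(2n)$ groups of $n$ slots, with separate coordinates for separate groups. Leftover slots have no drivers. In a late round, the number $X$ of slots of the current type in a group is binomial with parameters $n$ and some $\pi\in[s/4,s]$.

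*Case $N>\kappa/400$.* Let $n=\lceil N/\max\{1,\kappa s\}\rceil$. Each group has one port $b_j$ per window, and its driver of type $j$ is $\frac1{16}(b_j-\frac12)^2$. Put $m=\lfloor N/n\rfloor\min\{1,ns\}$. This bounds the expected number of live ports, and $m\ge c\min\{1,Ns\}$.

The current port minimizes $\frac X{16N}(b-\frac12)^2+\psi(b)$. For $b>0$, convexity and (4) give $\psi'(b)\le\psi(2b)/b\le12\mu b$. The optimality condition then yields
$$b\ge c\min\{1,\kappa X/N\}.$$

By the Paley–Zygmund inequality,
$$\mathbb P(X>n\pi/2)\ge\frac{n\pi}{4(1+n\pi)}\ge c\min\{1,ns\}.$$
On this event $X\ge c(1+ns)$. Since $\kappa(1+ns)/N\le C$, we may take $\beta=c\kappa(1+ns)/N$. Finally,
$$m\beta^2\ge c\kappa s\Big(\frac\kappa N+\frac{\kappa sn}N\Big)\ge c\kappa s\Big(\frac\kappa N+\min\{1,\kappa s\}\Big)\ge c\,\Gamma(s).$$

*Case $N\le\kappa/400$.* Let
$$n=\Big\lfloor\min\Big\{N,\frac\kappa{200N},\frac1s\Big\}\Big\rfloor\ge2,\qquad \alpha^2=\frac{Nn}\kappa\le\frac1{200}.$$
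A group has coordinates $z_1,\dots,z_n$ with mean $\bar z$, and a port $b_{i,j}$ for each of its slots $i$ and each window $j$. The drivers of type $j$ in slot $i$ are
$$\frac1{16}\Big(z_i-\bar z+\alpha b_{i,j}-\frac12\Big)^2+\frac1{16}\sum_{i'\in[n]}\sum_{j'<j}b_{i',j'}^2 .$$
The expected number of live ports is at most $m=Ns$. Since $\pi\le1/n$, we have $\mathbb P(X=1)\ge ns/(4e)$. It remains to show that $X=1$ makes the group good.

Suppose slot $1$ is the only one of the current type. Let $b_i$ be the port in the first driver of slot $i$, and put $\eta_i=z_i-\bar z+\alpha b_i-\frac12$. Let $\mathcal E$ be $16N$ times the group's part of the global objective.

The second driver of slot $1$ penalizes $b_2,\dots,b_n$, so
$$\mathcal E\ge\sum_i\eta_i^2+\sum_{i\ge2}b_i^2.$$
Since $\sum_i\eta_i=\alpha\sum_ib_i-n/2$, the Cauchy–Schwarz inequality gives
$$\Big(\frac n2-\alpha b_1\Big)^2\le n(1+\alpha^2)\,\mathcal E. \tag{5}$$

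Now consider the test point with $\alpha b_1=\omega n/2$, $z_1=\omega(1-n)/2$, $z_i=\omega/2$ for $i\ge2$, and all other ports zero. Every $\eta_i$ equals $(\omega-1)/2$. By (4), with $\omega=1/50$,
$$\min\mathcal E\le\frac n4\big[(1-\omega)^2+(16\alpha^2+48)\omega^2\big]\le\frac n4\cdot\frac{49}{50}.$$
At the minimizer, (5) therefore gives
$$\Big(1-\frac{2\alpha b_1}n\Big)^2\le\frac{49}{50}\cdot\frac{201}{200}<\Big(\frac{199}{200}\Big)^2 .$$
So $b_1\ge\beta:=n/(400\alpha)$. Since $\nu\ge2$ in this case,
$$m\beta^2=c\kappa ns\ge c\kappa\min\{1,s\nu\}\ge c\,\Gamma(s).\qquad∎$$

**Step 3: The communication bound.** Take $\tau=\lceil\sqrt\kappa\rceil$ and exact gradients. Give each port $b$ hidden coordinates $y_1,\dots,y_{2\tau}$, and write $y_0=b/\sqrt\tau$. Its connectors are the links $\frac1{16}(y_k-y_{k-1})^2$. Link $k$ is held by the slots $i\in[N]$ with $i\equiv k\pmod2$. In the global objective, it has coefficient $\lambda_k\ge1/48$.

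Testing with $y_k=y_0$ for all $k$ proves (4). For a fixed $b>0$, the optimal hidden coordinates satisfy
$$\lambda_k(y_{k-1}-y_k)=\mu\sum_{l\ge k}y_l .$$
Backward induction shows that they are positive and decreasing, with $y_{k-1}\le(1+96\mu\tau)y_k$. Since $\mu\tau^2\le4$, every $y_k$ is at least $cy_0$. Hence
$$\sum_{k>\tau}y_k^2\ge c\,b^2. \tag{6}$$

Condition (T1) holds because links of one parity have disjoint supports. For (T2) in the first case of Lemma 6, set $b_j=1/2$, and also $y_1=y_0$ if the slot holds link $1$. In the second case, set $z_i=1/2$ and $z_{i'}=-1/(2n-2)$ for $i'\ne i$. Set all other coordinates to zero. Both points have norm at most $1/\sqrt2$.

In the $a$-th round of window $j\ge1$, let $J_t$ consist of:

- all coordinates that are neither ports nor hidden;
- all ports and hidden coordinates of earlier windows;
- the ports of window $j$ and their hidden coordinates $y_1,\dots,y_a$.

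Define $J_{i,t}$ in the same way, replacing $a$ by whichever of $a-1$ and $a$ has the parity of $i$. In round $0$, let both sets contain every coordinate that does not belong to a later window. These sets are confining, because no link held by slot $i$ crosses the boundary of $J_{i,t}$.

By Lemma 6 and (6), $\mathbb E\|v_t^\perp\|^2\ge cm\beta^2$ in every late round. At least half the rounds of each window are late. Lemma 5 now gives, for every $\sigma\ge0$,
$$R_\star^2\ge c\,\Gamma(p\sqrt\kappa). \tag{7}$$

**Step 4: The noise bound.** Let $\sigma>0$, and let $\tau$ be an integer with $pN\tau\ge1$. Then $Ns\ge1$, so $m\ge c$ in Lemma 6. Put
$$m_0=\lceil2m\rceil+1\le Cm,\qquad \delta=\frac1{2NH\tau},\qquad h^2=\frac{Q}{32\,m_0\tau}.$$
Give each port $b$ one hidden coordinate $y$. Every slot holds the connector $\phi^h(b-y)$. Conditions (4), (T1) and (T2) hold as before, now with $y=b$ as the test point. For $b>0$, the optimal hidden value is $y=\min\{b/2,h\}$.

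In each window, call the first $m_0$ ports that become live *masked*, breaking ties in a fixed order. They stay masked until the window ends. For each of the $NH$ possible queries in a round, toss an independent coin with success probability $\delta$. The connectors of the masked ports get weight $1/\delta$ on success and $0$ otherwise. All other weights are one.

This oracle is unbiased. For small $\varepsilon$, the total gradient of the embedded masked connectors has norm at most
$$2\mu h\big(\sqrt{2m_0}+\varepsilon m_0\big)\le4\mu h\sqrt{m_0}.$$
The variance is therefore at most $16\mu^2h^2m_0/\delta=\sigma^2$.

Let $J_{i,t}=J_t$ contain all coordinates except:

- ports of future windows and non-live ports of the current window, with their hidden coordinates;
- the hidden coordinates of masked ports, if no coin has succeeded in this window up to and including round $t$.

These sets increase with $t$ and are confining.

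Fix a late round and a good group. By independence and Markov's inequality, the other groups have at most $m_0-1$ live ports with probability at least $1/2$. In that case the group's live port is masked. Independently, no coin of the window has succeeded with probability at least $1/2$. Hence
$$\mathbb E\|v_t^\perp\|^2\ge cm\min\{\beta^2,h^2\}.$$
Lemma 5 gives
$$R_\star^2\ge c\min\{\Gamma(p\tau),\ Q/\tau\}. \tag{8}$$

**Step 5: Conclusion.** If $Q/\sqrt\kappa\le\Gamma(p\sqrt\kappa)$, the infimum in the theorem is at most $2\Gamma(p\sqrt\kappa)$, and (7) suffices. This includes the case $\sigma=0$.

Otherwise there is $\tau_0>\sqrt\kappa$ with $\Gamma(p\tau_0)=Q/\tau_0$, and the infimum is at most $2Q/\tau_0$. Since $pN\sqrt\kappa\ge1$, we may apply (8) with $\tau=\lceil\tau_0\rceil$. ∎

### C. Proof of Theorem 3

*Upper bound.* Let $s=pM\asymp p\sqrt\kappa$. If $s>1/4$, the bound $8\kappa$ on squared errors suffices. Otherwise Lemma 4 applies in every epoch.

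On $\mathbf B(0,\sqrt{2\kappa})$, every client gradient has norm at most $2\sqrt\kappa$. At most $sN$ slots change in $M$ rounds. Hence $\Xi\le32\kappa^{3/2}s$, and strong convexity gives
$$\|x_{t'}^\star-x_t^\star\|\le8\kappa^{3/2}s\qquad\text{for }|t'-t|\le M.$$
As in (3), we obtain $D_{j+1}\le\frac34D_j+C\kappa^3s^2$. Thus $R^2\le C\kappa^4p^2$.

*Lower bound.* Use the windows, connectors and confining sets of Step 3, with one port $b_j$ per window. Add two coordinates $z$ and $u$. Every slot $i$ always holds the driver
$$\frac1{16}\Big((-1)^iz+\sqrt\mu\,u-\frac12\Big)^2 .$$

Let $n=\min\{N,\tau\lfloor pN\rfloor\}$ and $\varphi=\min\{\mu,n/N\}$. Choose $\gamma\in(0,1]$ with $\gamma^2n/N=\varphi$. Each of the first $n$ slots also holds $\frac{\gamma^2}{16}(u-b_j)^2$ when it has type $j$. During window $j$, the environment converts these slots to type $j$, at $\lfloor pN\rfloor$ slots per round, until all are converted. Condition (T1) holds, and (T2) holds at $z=(-1)^i/2$ with all other coordinates zero.

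In a late round of window $j$, at least half of these $n$ slots have type $j$. Minimizing the global objective over everything except $u$ leaves
$$w\big(\sqrt\mu\,u-\tfrac12\big)^2+(\mu+\chi)u^2,\qquad \tfrac1{18}\le w\le\tfrac1{16},\quad 0\le\chi\le\tfrac\varphi{16}.$$
The lower bound on $w$ holds because each parity contains at least a third of the slots. Since $\varphi\le\mu$, the optimal $u$ is at least $c\sqrt\kappa$.

The port $b_j$ minimizes $\frac{\varphi'}{16}(u-b)^2+\psi(b)$ for some $\varphi'\in[\varphi/2,\varphi]$, where $\psi$ is quadratic and satisfies (4). Using $n/N\ge\min\{1,p\tau/2\}$, we get
$$b_j\ge c\kappa\varphi\,u\ge c\min\{\sqrt\kappa,\ \kappa^2p\}.$$
Inequality (6) and Lemma 5 complete the proof. ∎
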